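# Structured Attenuation: Sharp Limits on What Input Masking Can Do for PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a reconstruction loss over independent input masks attenuates the diagonal of the sample covariance, which can lower the excess risk of principal component analysis (PCA). We determine how much more can be gained when the mask has an arbitrary dependence structure, chosen with knowledge of the population covariance. In factor models with many noise directions, a mask that hides each coordinate with probability $m$ leaves at least a fraction $\frac14\{1+(1+m)^{-1/2}\}^2$ of PCA's leading excess risk. The gain is therefore at most $1-\cos^4(\pi/8)\approx27.1\%$. If rates may differ across coordinates, the limit is $75\%$. Both limits are sharp, on covariances where the gain from diagonal attenuation vanishes. For $d$ equal spikes in dimension $p$ with balanced marginals, a common-rate mask gains at most $(d+1)/p$. Stratified masks attain a refined form of this bound to within $1/(2p)$, whereas diagonal attenuation gains at most $4/p$. When one factor dominates the others, masking can reduce the risk by an arbitrarily large factor.

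## 1 Introduction

PCA fitted to $n$ observations has an excess reconstruction risk of order $1/n$. Sun (2026) showed that input masking can lower its leading constant. For centered observations $x_1,\dots,x_n\in\mathbb R^p$ and a random mask $W=\operatorname{diag}(w)$ with $w\in\{0,1\}^p$, the estimator is

$$
\widehat P\in\operatorname*{argmin}_{P\in\mathcal P_d}\ \frac1n\sum_{i=1}^n\mathbb E_W\|x_i-PWx_i\|_2^2, \tag{1}
$$

where $\mathcal P_d$ contains the rank-$d$ orthogonal projectors. If coordinates are hidden independently at rate $m$, this is PCA of $S_n-\alpha\operatorname{diag}(S_n)$, with $S_n$ the sample covariance and $\alpha=m/(1+m)$. Sun calls the correction *diagonal attenuation*, finds its best strength under equal marginal variances, and leaves structured attenuation as an open direction.

Dependent masks are the natural source of such structure. A mask law has $2^p-1$ free parameters, so a designer who knew the covariance might hope to encode the target subspace in it and remove nearly all of the risk. We ask how much this designer can gain.

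In factor models the answer is governed by

$$
\kappa_\alpha=\frac{1+\sqrt{1-\alpha}}2=\min_{-1\le t\le1}\frac{1-\alpha t}{1-\alpha t^2},\qquad 0\le\alpha<1. \tag{2}
$$

Informally, a correlation $t$ between the masks of signal and noise coordinates multiplies their sampling coupling by $1-\alpha t$. It also forces an average correlation of at least $t^2$ among the signal coordinates, so the eigengap is multiplied by at most $1-\alpha t^2$. The fitted subspace rotates in proportion to the ratio of these factors.

We contribute three results. First, we reduce the best risk over all mask laws, including laws that vary with $n$ or move the population target, to a finite-dimensional problem. Second, we prove that $\kappa_\alpha^2$ is the sharp limit of the risk ratio in factor models, with no assumption on the loadings or the marginal variances. Third, for balanced equal spikes we obtain a nearly exact limit at every dimension and rank. The matching construction also shows that no positive lower bound holds over all covariances.

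### 1.1 Related work

**Masking and linear reconstruction.** The closest work is Sun (2026). We take from it the objective (1), the notion of target preservation, and the description of risk through a gap operator. Its risk theorems concern diagonal attenuation, and its supplement also records the matrix induced by independent group masks. Marginalized corruption appears earlier in M. Chen et al. (2012). Bisulco et al. (2025) solve a linear autoencoder with independent patch masks on a fixed data matrix. Medina Moreira et al. (2026) show that masked training can recover a feature that PCA misses under heterogeneous noise, which is a different target from ours. We know of no earlier bound on the gain over PCA that holds for all mask laws.

**Mask design.** He et al. (2022) compare random, block and grid masks. Hinojosa et al. (2024) shape the spectrum of the mask, and Xie and Alanwar (2026) study its geometry. Sampling a fixed number of coordinates per cell, as our stratified masks do, is used by Li et al. (2022). Entrywise reweighting of $S_n$ is analyzed by Levina and Vershynin (2012) and R. Chen et al. (2012), who give operator-norm upper bounds for prescribed weights.

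**Risk bounds for PCA.** The limit law of the sample subspace is due to Anderson (1963), and Reiss and Wahl (2020) bound its excess risk. The lower bounds of Wahl (2021) cover all estimators but average over orientations of the covariance. They do not constrain a mask tailored to one covariance. Our bounds hold at each covariance separately.

### 1.2 Notation

We write $\circ$ for the entrywise product, $\preceq$ for the Loewner order, and $\operatorname{sym}C=(C+C^\top)/2$. The inner product is $\langle C,D\rangle=\operatorname{tr}(C^\top D)$, and $\mathbf 1$ is the all-ones vector. Indices $a,b$ refer to coordinates, and $j\le d<k$ to retained and omitted eigenvectors. A covariance is *balanced* if its diagonal is constant.

## 2 Structured attenuation for PCA

### 2.1 Sampling model and excess risk

**Assumption 1 (Gaussian sampling with a cutoff gap).** The observations are independent $\mathcal N(0,\Sigma)$ vectors. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ of $\Sigma$ satisfy $\delta=\lambda_d-\lambda_{d+1}>0$, and $\Sigma$ is fixed as $n\to\infty$.

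This is the setting of Sun (2026), and it is assumed throughout. Let $U=(u_1,\dots,u_d)$ and $V=(u_{d+1},\dots,u_p)$ hold the eigenvectors. Put $\Lambda=U^\top\Sigma U$, $\Lambda_\perp=V^\top\Sigma V$ and $P_*=UU^\top$. The excess risk is $\mathcal E(P)=\operatorname{tr}\{\Sigma(P_*-P)\}$.

### 2.2 From dependent masks to structured attenuation

For $R\succeq0$ with diagonal entries at most one, define

$$
\Phi(C)=C-\alpha R\circ C,
$$

and let $\widehat P_{\alpha,R}$ be a leading rank-$d$ projector of $\Phi(S_n)$. The choice $R=I$ gives diagonal attenuation. For $\alpha<1$, the choice $R=\mathbf 1\mathbf 1^\top$ gives PCA.

Fix $0<m<1$. A mask has *common rate* $m$ if $\mathbb P(w_a=0)=m$ for all $a$. It has *free rates up to* $m$ if $\mathbb P(w_a=0)\le m$ for all $a$. Neither class restricts the dependence between coordinates.

**Proposition 1 (Marginalization of dependent masks).** The solutions of (1) are the leading rank-$d$ projectors of $\Phi(S_n)$, where

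1. for common rate $m$, $\alpha=m/(1+m)$ and $R$ is the correlation matrix of $w$;
2. for free rates up to $m$, $\alpha=m$ and $R=m^{-1}\mathbb E(\mathbf 1-w)(\mathbf 1-w)^\top$.

### 2.3 Risk of the best mask

Put $A=U^\top\Phi(\Sigma)U$ and $B=V^\top\Phi(\Sigma)V$. We say that $(\alpha,R)$ *preserves the target* if $V^\top\Phi(\Sigma)U=0$ and $\lambda_{\min}(A)>\lambda_{\max}(B)$.

Let $E$ be the Gaussian limit of $\sqrt n(S_n-\Sigma)$. For a preserving pair, define

$$
\mathcal L(X)=XA-BX,\qquad \mathcal H(X)=X\Lambda-\Lambda_\perp X,\qquad Z=V^\top\Phi(E)U,
$$

$$
\mathcal K(\alpha,R)=\mathbb E\langle\mathcal L^{-1}Z,\mathcal H\mathcal L^{-1}Z\rangle .
$$

For $R=I$ this is Sun's risk curve. For PCA it equals $\mathcal K_0=\sum_{j\le d<k}\lambda_j\lambda_k/(\lambda_j-\lambda_k)$.

**Proposition 2 (Oracle risk).** Let $0\le\alpha<1$. Let $\mathfrak R$ be a compact set of positive semidefinite matrices with diagonal entries at most one, containing $\mathbf 1\mathbf 1^\top$. Then $n\,\mathbb E\mathcal E(\widehat P_{\alpha,R})\to\mathcal K(\alpha,R)$ for each preserving pair, and

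$$
\lim_{n\to\infty}\ \inf_{R\in\mathfrak R}n\,\mathbb E\mathcal E(\widehat P_{\alpha,R})
=\inf\{\mathcal K(\alpha,R):R\in\mathfrak R,\ (\alpha,R)\text{ preserves the target}\}.
$$

Each mask class gives a compact set $\mathfrak R$, and hiding all coordinates together gives $\mathbf 1\mathbf 1^\top$. The *oracle risk ratio*

$$
\varrho_m(\Sigma)=\lim_{n\to\infty}\ \inf_{\text{mask laws}}\frac{\mathbb E\mathcal E(\widehat P)}{\mathbb E\mathcal E(\widehat P_{\rm PCA})}
$$

therefore exists for both classes. We write $\varrho_m^{\rm com}$ and $\varrho_m^{\rm free}$. The infimum is taken before the limit, so the law may depend on $\Sigma$ and $n$ and may trade bias for variance. By conditioning, lower bounds on $\varrho_m$ also cover laws learned from independent data.

## 3 How far masking can improve PCA

### 3.1 Factor models: a sharp limit

The lower bound involves the spread of the spikes and the effective number of noise directions:

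$$
\chi=\frac1\delta\sum_{j\le d}(\lambda_j-\lambda_{d+1}),\qquad r=\frac1{\lambda_{d+1}}\sum_{k>d}\lambda_k .
$$

Set $\psi=\lambda_{d+1}-\lambda_p$ for classes of matrices $R$ with unit diagonal, and $\psi=\lambda_{d+1}$ otherwise. Define

$$
\varepsilon=d\left(\frac\psi\delta+\frac{\chi^2}r\right).
$$

In an approximate factor model, $d$ is fixed, $\lambda_1,\dots,\lambda_d$ are of order $p$, and the other eigenvalues are of order one. Then $\varepsilon=O(1/p)$, even with correlated or heteroskedastic noise. For unit-diagonal $R$, the same holds for fixed spikes of any strength above white noise.

**Theorem 3 (Lower bound for structured attenuation).** For every $\Sigma$, every $0\le\alpha<1$ and every preserving pair $(\alpha,R)$,

$$
\frac{\mathcal K(\alpha,R)}{\mathcal K_0}\ \ge\ \kappa_\alpha^2\left\{1-\frac{68\,\varepsilon}{(1-\alpha)^2}\right\}.
$$

To show sharpness, fix $s\ge2$, $p>ds$ and $0<\rho<1$. Let $\Sigma$ be block diagonal, with $d$ *signal* blocks $(1-\rho)I_s+\rho\mathbf 1\mathbf 1^\top$ and one *background* block $I_{p-ds}$. This covariance is balanced. With $\alpha$ as in Proposition 1 and $t=1/(2\kappa_\alpha)$, use the following masks.

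- **Common rate.** All background coordinates share one bit of rate $m$. Each signal coordinate independently copies this bit with probability $t$, and otherwise draws a fresh bit of rate $m$.
- **Free rates.** With probability $1-m$, hide nothing. Otherwise hide the whole background, and hide each signal coordinate independently with probability $t$.

**Theorem 4 (Masks that attain the bound).** Both masks preserve the target of this covariance, and

$$
\frac{\mathcal K(\alpha,R)}{\mathcal K_0}\le\kappa_\alpha^2+\frac{ds}p,
\qquad
\varepsilon\le\frac d{\rho(s-1)}+\frac{d^3}{p-ds}.
$$

Diagonal attenuation of any strength in $[0,1]$ has risk ratio at least $1-ds/p$.

Combining these theorems with Proposition 2, and taking $s=\lfloor\sqrt p\rfloor$, gives the exact limits.

**Corollary 5 (Sharp limits for masking).** Fix $d$ and $m$. Along any sequence of covariances with $\varepsilon\to0$,

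$$
\liminf\varrho_m^{\rm com}\ge\frac14\left(1+\frac1{\sqrt{1+m}}\right)^2,
\qquad
\liminf\varrho_m^{\rm free}\ge\frac14\left(1+\sqrt{1-m}\right)^2 .
$$

Both bounds are attained along a sequence of balanced covariances on which the gain from diagonal attenuation vanishes.

As $m\uparrow1$, the two constants decrease to $\cos^4(\pi/8)$ and $1/4$. The first limit also covers a common rate that varies with $n$. Indeed, $(m/(1+m),R)$ gives the same estimator as $(1/2,\ mR+(1-m)\mathbf 1\mathbf 1^\top)$, and Proposition 2 applies to the set of all correlation matrices.

### 3.2 Balanced equal spikes: a limit at every rank

The masks of Theorem 4 exploit coordinates that carry no signal. When all coordinates carry the same share of the target subspace, the ratio $d/p$ determines the possible gain.

**Theorem 6 (Lower bound for balanced equal spikes).** Let $\Sigma=\sigma^2I+\theta P_*$ be balanced. For all $1\le d<p$ and $0<m<1$,

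$$
\varrho_m^{\rm com}(\Sigma)\ge\{1-(d+1)\gamma\}^2,
\qquad
\gamma=\min\left\{\frac m{(1+m)p-d},\ \frac1{2p}\right\}.
$$

In particular, no common-rate mask removes more than a fraction $(d+1)/p$ of the leading risk.

For the matching construction, split $p=ds$ coordinates into $d$ strata of size $s\ge2$. If $ms$ is an integer, the *stratified mask* hides a uniformly chosen set of $ms$ coordinates in each stratum, independently across strata. Let $U_0=I_d\otimes s^{-1/2}\mathbf 1$, and consider the balanced covariance

$$
\Sigma=\sigma^2I+U_0\Omega U_0^\top, \tag{3}
$$

where $\Omega\succ0$ has constant diagonal $\bar\theta$ and eigenvalues $\theta_1,\dots,\theta_d$.

**Proposition 7 (Risk of stratified masks).** The stratified mask preserves the target of (3). With $\eta=\alpha/(s-1)$,

$$
\mathcal K(\alpha,R)=(s-1)\sigma^2\sum_{j=1}^d
\frac{\theta_j\left[(d-2\eta)(\theta_j+\sigma^2)+\eta^2\{\bar\theta+(2s-3)\sigma^2\}\right]}{(\theta_j+\eta\bar\theta)^2}. \tag{4}
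$$

Moreover, the following statements hold.

1. If $\Omega=\theta I$, the risk ratio is
$$
\{1-(d+1)\gamma\}^2+\gamma^2\left\{d-1+\frac{2(p-2d)\sigma^2}{\theta+\sigma^2}\right\},
$$
which is within $1/(2p)$ of the bound in Theorem 6. This value is also attainable at every rate $m>1-1/s$.
2. If $\sigma^2=1$ and $\Omega=I+L\mathbf 1\mathbf 1^\top$, the risk ratio tends to a limit below $1/(2d-1)$ as $L\to\infty$.
3. For every $\Omega$, diagonal attenuation of any strength in $[0,1]$ has risk ratio at least $(1-2/p)^2$.

Thus dependence between masks raises the attainable gain from order $1/p$ to order $d/p$, and no further. The same mask works for every pattern of loading signs, because $\Phi$ commutes with sign changes of the coordinates.

Part 2 shows that some control of $\chi$ is necessary in Theorem 3. A dominant factor widens the gaps of all weak factors by $\eta\bar\theta$, which eliminates their leading risk as $L\to\infty$.

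## 4 Numerical values

Both tables evaluate the formulas above. Entries are percentages of PCA's leading excess risk removed.

**Table 1.** Largest possible gain in factor models (Corollary 5).

| Mask class | $m=0.15$ | $m=0.5$ | $m=0.75$ | $m\uparrow1$ |
|---|---|---|---|---|
| Common rate | 6.6 | 17.5 | 22.9 | 27.1 |
| Free rates | 7.7 | 27.1 | 43.8 | 75.0 |

**Table 2.** Model (3) with $\Omega=\sigma^2I$. The stratified mask has rate $m=1-d/p$.

| $(p,d)$ | Diagonal attenuation, at most | Stratified mask | Any common-rate mask, at most |
|---|---|---|---|
| $(256,8)$ | 1.56 | 3.39 | 3.48 |
| $(128,16)$ | 3.10 | 12.67 | 12.84 |
| $(128,64)$ | 3.10 | 44.24 | 44.33 |

## 5 Discussion

Dependent masks can improve PCA much more than diagonal attenuation can. Their effect is still limited, because the second moments of a mask form a positive semidefinite matrix. In a factor model, this ties each reduction in sampling noise to a loss of eigengap, even when the designer knows the covariance.

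The results concern the leading $1/n$ term under Gaussian sampling, so $n\to\infty$ precedes any limit in $p$. They do not cover proportional asymptotics, the masked-target loss, or mask laws selected using the fitting sample. The attaining masks use knowledge of the signal coordinates or of the strata. How much of their gain survives when this structure must be learned remains open.

**AI use statement.** This paper was written by an AI system. No simulations were run.

# Supplement

**Guide to the proofs.** Section A proves Propositions 1 and 2. Section B proves Theorem 3 by testing the rotation equation against the unattenuated sampling noise, and then verifies Theorem 4. Section C proves Theorem 6 by averaging over retained–omitted pairs, and computes the risk in Proposition 7.

## A Marginalization and the oracle risk

### A.1 Proof of Proposition 1

Since $x-PWx=(I-P)x+P(I-W)x$ is an orthogonal sum, the objective (1) equals

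$$
\operatorname{tr}S_n-\operatorname{tr}\{P(S_n-Q\circ S_n)\},\qquad Q=\mathbb E(\mathbf 1-w)(\mathbf 1-w)^\top .
$$

For free rates, $Q=mR$. For a common rate, $Q=m^2\mathbf 1\mathbf 1^\top+m(1-m)R$, so $S_n-Q\circ S_n=(1-m^2)\Phi(S_n)$. Ky Fan's maximum principle gives both claims. ∎

For a common rate, $\mathbb Ew_aw_b\ge0$ implies $R_{ab}\ge-(1-m)/m$, and hence

$$
1-\alpha R_{ab}\le2(1-\alpha). \tag{5}
$$

### A.2 A common representation of the noise

Let $g\sim\mathcal N(0,R)$ be an auxiliary vector and $G=\operatorname{diag}(g)$. Then $R\circ C=\mathbb E[GCG]$ and $\mathbb EG^2\preceq I$. Write

$$
G_1=U^\top GU,\qquad G_2=V^\top GU,\qquad G_3=V^\top GV .
$$

The diagonal blocks of $\mathbb EG^2\preceq I$ give

$$
\mathbb EG_1^2+\mathbb EG_2^\top G_2\preceq I,\qquad \mathbb EG_2G_2^\top\preceq I. \tag{6}
$$

The first relation is an equality when $R$ has unit diagonal.

By Isserlis' formula, $\Xi=V^\top EU$ has independent entries $\Xi_{kj}\sim\mathcal N(0,\lambda_j\lambda_k)$ and is independent of $(U^\top EU,V^\top EV)$. Therefore

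$$
Z=\mathcal M(\Xi)+Z',\qquad
\mathcal M(Y)=Y-\alpha\,\mathbb E_g[G_3YG_1+G_2Y^\top G_2], \tag{7}
$$

where $Z'$ is centered and independent of $\Xi$. With $C=VYU^\top+UY^\top V^\top$,

$$
\langle Y,\mathcal M(Y)\rangle=\tfrac12\sum_{a,b}(1-\alpha R_{ab})C_{ab}^2\ge(1-\alpha)\|Y\|_F^2 .
$$

For $\alpha<1$, it follows that $\mathcal M$ is invertible and that $Z$ has a density.

### A.3 Proof of Proposition 2

For $P\in\mathcal P_d$ and $D=P-P_*$, we have $U^\top D^2U=-U^\top DU$ and $V^\top D^2V=V^\top DV$. Both matrices have trace $\|D\|_F^2/2$, so

$$
\mathcal E(P)=\operatorname{tr}(\Lambda U^\top D^2U)-\operatorname{tr}(\Lambda_\perp V^\top D^2V)\ge\tfrac\delta2\|D\|_F^2 . \tag{8}
$$

*Lower bound.* Take $R_n\in\mathfrak R$, and consider a subsequence along which $n\mathbb E\mathcal E(\widehat P_{\alpha,R_n})$ has a finite limit. Let $\Phi_n$ be the corresponding maps, and put

$$
T_n=\Phi_n(S_n),\qquad E_n=\sqrt n(S_n-\Sigma),\qquad D_n=\sqrt n(\widehat P_{\alpha,R_n}-P_*).
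$$

By (8), $D_n$ is tight. Along a further subsequence, $R_n\to R\in\mathfrak R$ and $(E_n,D_n)\Rightarrow(E,D_\infty)$. Since $\widehat P_{\alpha,R_n}$ commutes with $T_n$,

$$
\sqrt n\,V^\top\Phi_n(\Sigma)U+V^\top\Phi_n(E_n)U=V^\top(D_nT_n-T_nD_n)U .
$$

The first term is deterministic and the others are tight. It is therefore bounded, and we may assume that it converges to some $Z_0$. Consequently $V^\top\Phi(\Sigma)U=0$ and

$$
\mathcal L(X)=Z_0+Z,\qquad X=V^\top D_\infty U .
$$

The projector $\widehat P_{\alpha,R_n}$ maximizes $\operatorname{tr}(PT_n)$ and converges in probability to $P_*$. Thus $P_*$ maximizes $\operatorname{tr}\{P\Phi(\Sigma)\}$, which gives $\lambda_{\min}(A)\ge\lambda_{\max}(B)$. Because $Z_0+Z$ has a density, $\mathcal L$ is onto, so this inequality is strict. Hence $(\alpha,R)$ preserves the target.

The identities before (8) show that $U^\top D_\infty U$ and $V^\top D_\infty V$ vanish. By (8), $n\mathcal E(\widehat P_{\alpha,R_n})\Rightarrow\langle X,\mathcal HX\rangle$. As $Z$ is centered and $\mathcal H$ is positive, Fatou's lemma bounds the limiting expected risk below by $\mathcal K(\alpha,R)$.

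*Upper bound.* Fix a preserving pair. Applying (8) to $\Phi(\Sigma)$ and using the optimality of $\widehat P_{\alpha,R}$ gives

$$
\tfrac12\{\lambda_{\min}(A)-\lambda_{\max}(B)\}\|D_n\|_F^2\le\langle\Phi(E_n),D_n\rangle .
$$

So $\|D_n\|_F$ is at most a constant times $\|E_n\|_F$, and $n\mathcal E(\widehat P_{\alpha,R})$ is uniformly integrable. The preceding argument applies with $Z_0=0$ and gives convergence to $\mathcal K(\alpha,R)$. Taking the infimum over preserving pairs completes the proof. ∎

## B Proofs for factor models

### B.1 Proof of Theorem 3

Put $h=(1-\alpha)/4$. We may assume $\varepsilon\le h/3$, since otherwise the asserted bound is negative. Write

$$
\Theta=\Lambda-\lambda_{d+1}I,\qquad \nu=\operatorname{tr}\Lambda_\perp,\qquad \omega=\operatorname{tr}(\Lambda\Theta^{-1}).
$$

Then $\Theta\succeq\delta I$, $\operatorname{tr}\Theta=\chi\delta$ and $\Lambda_\perp/\nu\preceq I/r$. With $X=\mathcal L^{-1}Z$ and $\mathcal K=\mathcal K(\alpha,R)$,

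$$
\mathcal K_0\le\nu\omega,\qquad \omega\le d\lambda_d/\delta,\qquad \mathcal K\ge\mathbb E\|X\Theta^{1/2}\|_F^2. \tag{9}
$$

*Step 1: the attenuated noise.* For deterministic matrices $C$ of the appropriate sizes,

$$
\mathbb E[\Xi^\top C\,\Xi]=\operatorname{tr}(\Lambda_\perp C)\Lambda,\qquad \mathbb E[\Xi^\top C\,\Xi^\top]=\Lambda C^\top\Lambda_\perp . \tag{10}
$$

Let $z=\operatorname{tr}(\Lambda_\perp G_3)/\nu$. By (7) and (10), $\mathbb E[\Xi^\top Z]=\nu\Lambda M$, where

$$
M=I-\alpha M_1-\alpha M_2,\qquad M_1=\mathbb E[zG_1],\qquad M_2=\mathbb E[G_2^\top\Lambda_\perp G_2]/\nu .
$$

These matrices are symmetric, and (6) gives $0\preceq M_2\preceq I/r$. The variable $z$ is a convex combination of the $g_a$, so $\mathbb Ez^2\le1$. Cauchy–Schwarz yields

$$
M_1\Theta M_1\preceq\mathbb E[G_1\Theta G_1]. \tag{11}
$$

*Step 2: the attenuated gaps.* Write $\Sigma=U\Theta U^\top+\Sigma_0$, where $\lambda_pI\preceq\Sigma_0\preceq\lambda_{d+1}I$. If $R$ has unit diagonal, then $\Phi(I)=(1-\alpha)I$. In that case we may subtract $\lambda_pI$ from $\Sigma_0$ when computing $A$ and $B$, since this leaves $\mathcal L$ unchanged. In both cases we now have $0\preceq\Sigma_0\preceq\psi I$.

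The matrix $\Phi(\Sigma_0)$ is a difference of two matrices between $0$ and $\psi I$, so its operator norm is at most $\psi$. Hence

$$
A\preceq\Theta-\alpha\mathbb E[G_1\Theta G_1]+\psi I,\qquad \|B+\alpha B_0\|_{\rm op}\le\psi,
$$

where $B_0=\mathbb E[G_2\Theta G_2^\top]\succeq0$ has trace at most $\chi\delta$ by (6). Define

$$
\beta=\operatorname{tr}(\Lambda_\perp B)/\nu,\qquad v=\operatorname{tr}\{\Lambda_\perp(B-\beta I)^2\}/\nu .
$$

Then $-\beta\le\psi+\chi\delta/r$. Since $\psi\le\delta$, we also have

$$
v\le\operatorname{tr}(\Lambda_\perp B^2)/\nu\le2\psi^2+2\chi^2\delta^2/r\le2\varepsilon\delta^2/d. \tag{12}
$$

Because $\beta\le\lambda_{\max}(B)$, target preservation makes $A_0=A-\beta I$ positive definite. By (11),

$$
0\prec A_0\preceq(1+2\varepsilon)\Theta-\alpha M_1\Theta M_1. \tag{13}
$$

*Step 3: comparing noise and gaps.* Let $H=\operatorname{sym}(\Theta M)$ and $0<y\le1$. Expanding $(M_1-\frac1{2y}I)\Theta(M_1-\frac1{2y}I)\succeq0$ gives

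$$
\operatorname{sym}(\Theta M_1)\preceq yM_1\Theta M_1+\Theta/(4y).
$$

Also $\operatorname{sym}(\Theta M_2)\preceq\varepsilon\Theta$, because $\|\Theta^{1/2}M_2\Theta^{-1/2}\|_{\rm op}\le\sqrt\chi/r\le\varepsilon$. Together with (13), these bounds give

$$
H\succeq yA_0+\left(1-y-\frac\alpha{4y}-3\varepsilon\right)\Theta .
$$

At $y=1/2$ we obtain $H\succeq h\Theta$. Evaluating this inequality on the eigenvectors of $M$ shows that $M\succeq hI$. At $y=\kappa_\alpha$, the identity $\alpha=4\kappa_\alpha(1-\kappa_\alpha)$ gives $H\succeq\kappa_\alpha A_0-3\varepsilon\Theta$. Therefore

$$
H\succeq\kappa'A_0,\qquad \kappa'=\kappa_\alpha/(1+3\varepsilon/h).
$$

We next use the standard inequality $H^{-1}\succeq\operatorname{sym}\{(\Theta M)^{-1}\}$ (see Mathias, 1992). To verify it, write $\Theta M=H+J$ with $J$ skew-symmetric; the right side is then $(H+J^\top H^{-1}J)^{-1}$. Taking the trace against $M\succ0$ gives $\operatorname{tr}(H^{-1}M)\ge\operatorname{tr}\Theta^{-1}$.

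Set $F=A_0^{-1}$, so that $F\succeq\kappa'H^{-1}$, and put

$$
q=\operatorname{tr}(F\Lambda M)=\operatorname{tr}(FH)+\lambda_{d+1}\operatorname{tr}(FM).
$$

The preceding inequalities yield

$$
q\ge\kappa'(d+\lambda_{d+1}\operatorname{tr}\Theta^{-1})=\kappa'\omega,
\qquad q\ge h\operatorname{tr}(F\Lambda). \tag{14}
$$

*Step 4: testing the rotation equation.* Take $Y=\Xi F$. Since $\mathcal L$ is self-adjoint,

$$
\mathbb E\langle\mathcal LY,X\rangle=\mathbb E\langle Y,Z\rangle=\nu q .
$$

Moreover, $\mathcal LY=\Xi-(B-\beta I)\Xi F$. By (10) and the definition of $\beta$, the cross term in its second moment vanishes. Thus

$$
\mathbb E\|(\mathcal LY)\Theta^{-1/2}\|_F^2=\nu\{\omega+v\operatorname{tr}(\Theta^{-1}F\Lambda F)\}
\le\nu\left\{\omega+\frac{v\,(\operatorname{tr}F\Lambda)^2}{\delta\lambda_d}\right\}.
$$

The inequality uses $\Theta^{-1}\preceq\Lambda/(\delta\lambda_d)$ and $\operatorname{tr}\{(F\Lambda)^2\}\le(\operatorname{tr}F\Lambda)^2$. Cauchy–Schwarz, with (9), (12) and (14), now gives

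$$
\frac{\mathcal K_0}{\mathcal K}\le\frac{\omega^2}{q^2}+\frac{\omega v}{\delta\lambda_dh^2}
\le\frac{(1+3\varepsilon/h)^2}{\kappa_\alpha^2}+\frac{2\varepsilon}{h^2}
\le\frac1{\kappa_\alpha^2}\left\{1+\frac{68\varepsilon}{(1-\alpha)^2}\right\}.
$$

The last step uses $(1+3\varepsilon/h)^2\le1+9\varepsilon/h$ and $\kappa_\alpha\le1$. Taking reciprocals and using $1/(1+x)\ge1-x$ proves the theorem. ∎

### B.2 Proof of Theorem 4

Put $\theta=\rho(s-1)$. The retained eigenvectors are the normalized indicators of the signal blocks, with eigenvalue $1+\theta$. The omitted eigenvectors are the background coordinate vectors, with eigenvalue $1$, and contrasts within single blocks, with eigenvalue $1-\rho$. Thus $\delta=\theta$, $\chi=d$, $\psi\le1$ and $r\ge p-ds$, which gives the bound on $\varepsilon$.

A pair $(j,k)$ with $u_k$ a contrast contributes less to $\mathcal K_0$ than a background pair does. Background pairs therefore account for at least a fraction $1-ds/p$ of $\mathcal K_0$.

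For both masks, $R_{ab}$ equals $1$ within the background, $t$ between background and signal, and $t^2$ between distinct signal coordinates. Its diagonal on the signal is $\tau=1$ for the common rate and $\tau=t$ for free rates. Hence

$$
\Phi(\Sigma)=(1-\alpha t^2)(\Sigma-I)+I-\alpha\operatorname{diag}(R).
$$

This matrix has the eigenvectors listed above. Each of its gaps across the cutoff is at least $(1-\alpha t^2)(\lambda_j-\lambda_k)$, so the target is preserved.

For a background pair, $Z_{kj}=(1-\alpha t)\Xi_{kj}$. Since $(1-\alpha t)/(1-\alpha t^2)=\kappa_\alpha$, its contribution is at most $\kappa_\alpha^2$ times its contribution to $\mathcal K_0$.

For a contrast pair, $Z_{kj}=(1-\alpha t^2)(\Xi_{kj}-\alpha'\zeta)$, where

$$
\zeta=u_k^\top\operatorname{diag}(E)u_j,\qquad \alpha'=\frac{\alpha(\tau-t^2)}{1-\alpha t^2}\in[0,1].
$$

If the two vectors lie in different blocks, then $\zeta=0$. Otherwise Isserlis' formula gives, as in Sun's flat-spike calculation,

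$$
\operatorname{var}\zeta=\frac{2(1-\rho^2)}s\le\frac{2(1+\theta)(1-\rho)}s=\operatorname{Cov}(\Xi_{kj},\zeta).
$$

So no contrast pair contributes more than it does for PCA. Summing over pairs proves the risk bound.

Finally, $R=I$ gives $\mathcal L=\mathcal H$ and $Z_{kj}=\Xi_{kj}$ on every background pair. This proves the last claim. ∎

## C Proofs for balanced spikes

### C.1 Proof of Theorem 6

By Proposition 2, it suffices to treat a preserving common-rate mask. We then have $0<\alpha<1/2$ and $\mathbb EG^2=I$. Since $V^\top\Phi(\Sigma)U=-\alpha\theta\,\mathbb E[G_2G_1]$,

$$
\mathbb E[G_2G_1]=0. \tag{15}
$$

The matrices $\Lambda$ and $\Lambda_\perp$ are scalar, so we may choose $U$ and $V$ to diagonalize $A$ and $B$. Define

$$
c_{jk}=\mathbb E(G_2)_{kj}^2,\qquad \mu_{jk}=1-\alpha\,\mathbb E[(G_1)_{jj}(G_3)_{kk}]\ge1-\alpha .
$$

Let $c_{j+}=\sum_kc_{jk}$ and $c_{+k}=\sum_jc_{jk}$. A bar denotes the average over the $d(p-d)$ pairs. By the equality in (6), $\mathcal L$ multiplies entry $(k,j)$ by $\theta\ell_{jk}$, where

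$$
\ell_{jk}=1-\alpha+\alpha c_{j+}+\alpha c_{+k},\qquad \bar\ell=1-\alpha+\alpha p\bar c .
$$

By (7), the coefficient of $\Xi_{kj}$ in $Z_{kj}$ is $\mu_{jk}-\alpha c_{jk}$, and the remainder is independent of $\Xi_{kj}$. Dropping the remainder and applying Jensen's inequality gives

$$
\sqrt{\mathcal K/\mathcal K_0}\ \ge\ \overline{\mu/\ell}-\alpha\,\overline{c/\ell}. \tag{16}
$$

*The second average.* Whenever $c_{jk}>0$, Cauchy–Schwarz gives

$$
\frac{\bar\ell^{\,2}}{\ell_{jk}}\le1-\alpha+\alpha\frac{\{(p-d)\bar c\}^2}{c_{j+}}+\alpha\frac{(d\bar c)^2}{c_{+k}} .
$$

Multiply by $c_{jk}$ and average. The averages of $c_{jk}/c_{j+}$ and $c_{jk}/c_{+k}$, with $0/0=0$, are at most $1/(p-d)$ and $1/d$. Therefore

$$
\overline{c/\ell}\le\bar c/\bar\ell. \tag{17}
$$

*The first average.* Let $z=p^{-1}\sum_ag_a$. Balance means that $(P_*)_{aa}=d/p$, so $\operatorname{tr}G_1/d=\operatorname{tr}G_3/(p-d)=z$. Put $Y=G_1-zI$ and $\Delta=\mathbb E\|Y\|_F^2/d$. The trace of the equality in (6) gives $\mathbb Ez^2+\Delta=1-(p-d)\bar c$. Hence

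$$
\bar\mu=1-\alpha\mathbb Ez^2=\bar\ell-\alpha d\bar c+\alpha\Delta . \tag{18}
$$

We show that the last term pays for the variation of $\mu_{jk}$ across pairs. Define the diagonal matrix $\Gamma=\mathbb E[zG]-(\mathbb Ez^2)I$. Then $U^\top\Gamma U=\mathbb E[zY]$, and (15) gives $V^\top\Gamma U=-\mathbb E[G_2Y]$. Each of these matrices has squared Frobenius norm at most $d\Delta$. This follows from Cauchy–Schwarz, using $\mathbb Ez^2\le1$ for the first and $\mathbb EG_2G_2^\top\preceq I$ for the second. By balance,

$$
p^{-1}\sum_a\Gamma_{aa}^2=d^{-1}\|\Gamma U\|_F^2\le2\Delta .
$$

Now write

$$
\mu_{jk}-\bar\mu=-\alpha\sum_au_{ka}^2\{\Gamma_{aa}+\mathbb E[g_aY_{jj}]\}.
$$

Apply Jensen's inequality with the weights $u_{ka}^2$, whose average over $k$ is $1/p$. The cross term vanishes on averaging over $j$, because $\operatorname{tr}Y=0$. Since $(\mathbb Eg_aY_{jj})^2\le\mathbb EY_{jj}^2$, the variance of $\mu_{jk}$ across pairs is at most $3\alpha^2\Delta$.

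On $[1-\alpha,\infty)$ the square root is Lipschitz with constant $1/(2\sqrt{1-\alpha})$. The variance of $\sqrt{\mu_{jk}}$ is therefore at most $3\alpha^2\Delta/\{4(1-\alpha)\}\le\alpha\Delta$. By Cauchy–Schwarz and (18),

$$
\overline{\mu/\ell}\ \ge\ \frac{\left(\overline{\sqrt\mu}\right)^2}{\bar\ell}\ \ge\ \frac{\bar\mu-\alpha\Delta}{\bar\ell}=1-\frac{\alpha d\bar c}{\bar\ell}. \tag{19}
$$

*Conclusion.* Equations (16), (17) and (19) give $\sqrt{\mathcal K/\mathcal K_0}\ge1-(d+1)\alpha\bar c/\bar\ell$. The ratio $\alpha\bar c/\bar\ell$ increases with $\bar c$, and $\bar c\le1/(p-d)$ by (6). Hence

$$
\frac{\alpha\bar c}{\bar\ell}\le\frac\alpha{p-d+\alpha d}=\frac m{(1+m)p-d}.
$$

For the other bound, put $P_0=P_*-(d/p)I$. The average gap is $\bar\ell=\langle P_0,\Phi(P_0)\rangle/\|P_0\|_F^2$, which is at most $2(1-\alpha)$ by (5). Therefore

$$
\frac{\alpha\bar c}{\bar\ell}=\frac1p\left(1-\frac{1-\alpha}{\bar\ell}\right)\le\frac1{2p}.
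$$

Thus $\sqrt{\mathcal K/\mathcal K_0}\ge1-(d+1)\gamma\ge1/2$, and squaring completes the proof. ∎

### C.2 Proof of Proposition 7

The mask correlation is $-1/(s-1)$ between distinct coordinates of one stratum and zero across strata. Thus $R\circ C$ is block diagonal, with blocks $\{s\operatorname{diag}(C_{cc})-C_{cc}\}/(s-1)$ for $c=1,\dots,d$. It follows that

$$
\Phi(\Sigma)=(1-\alpha)\sigma^2I+U_0\Omega U_0^\top-\eta\bar\theta(I-P_*),
$$

so the target is preserved.

The value of $\mathcal K$ does not depend on the bases of the two subspaces. We may therefore use $\Xi=(I-P_*)EU_0$ and $Z=(I-P_*)\Phi(E)U_0$, and obtain

$$
\mathcal K=\operatorname{tr}\{\mathbb E[Z^\top Z]\,\Omega(\Omega+\eta\bar\theta I)^{-2}\}. \tag{20}
$$

Let $\Xi_c$ and $Z_c$ contain the rows in stratum $c$, and put $\Pi=I_s-\mathbf 1\mathbf 1^\top/s$. Decomposing $E_{cc}$ along $\mathbf 1$ and its orthogonal complement gives

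$$
Z_c=\Xi_c(I-\eta e_ce_c^\top)-\eta\,\zeta_ce_c^\top,
\qquad \zeta_c=\sqrt s\,\Pi\operatorname{diag}(\Pi E_{cc}\Pi)\mathbf 1,
$$

where $e_c$ is the $c$th coordinate vector of $\mathbb R^d$.

We have $\mathbb E[\Xi_c^\top\Xi_c]=(s-1)\sigma^2(\Omega+\sigma^2I)$, and $\zeta_c$ is centered and independent of $\Xi$. The diagonal of $\Pi E_{cc}\Pi$ has covariance

$$
2\sigma^4\,\Pi\circ\Pi=2\sigma^4\{(1-2/s)I+\mathbf 1\mathbf 1^\top/s^2\},
$$

so $\mathbb E\|\zeta_c\|^2=2\sigma^4(s-1)(s-2)$. Summing over strata gives

$$
\mathbb E[Z^\top Z]=(s-1)\sigma^2\left[(d-2\eta)(\Omega+\sigma^2I)+\eta^2\{\bar\theta+(2s-3)\sigma^2\}I\right].
$$

Substitution in (20) proves (4). For comparison, $\mathcal K_0=d(s-1)\sigma^2\sum_j(\theta_j+\sigma^2)/\theta_j$.

*Part 1.* For $\Omega=\theta I$, the risk ratio is

$$
\frac{d-2\eta+\eta^2+2\eta^2(s-2)\sigma^2/(\theta+\sigma^2)}{d(1+\eta)^2}.
$$

Since $m\le1-1/s$, we have $\gamma=\eta/\{d(1+\eta)\}$ and $1-(d+1)\gamma=(d-\eta)/\{d(1+\eta)\}$. The stated formula follows from $d(d-2\eta+\eta^2)=(d-\eta)^2+(d-1)\eta^2$. Its second term is at most $2p\gamma^2\le1/(2p)$.

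For $m>1-1/s$, mix the stratified mask of rate $1-1/s$ with $W=0$ to reach rate $m$. This rescales (1) and adds a constant, so the estimator is unchanged. Both rates have $\gamma=1/(2p)$.

*Part 2.* Here $\theta_1=1+dL$, $\theta_2=\dots=\theta_d=1$ and $\bar\theta=1+L$. As $L\to\infty$, the summands of (4) with $j\ge2$ tend to zero. The first summand tends to $d\{(d-\eta)/(d+\eta)\}^2<d$. Meanwhile $\mathcal K_0\to d(s-1)(2d-1)$.

*Part 3.* For $R=I$, balance gives $\mathcal L=\mathcal H$. In an eigenbasis of $\Sigma$, the coefficient of $\Xi_{kj}$ in $Z_{kj}$ is $1-2\alpha\sum_au_{ja}^2u_{ka}^2$ by (7). Its average over $k$ is $1-2\alpha/p$, because $P_*$ has constant diagonal. The weights $\lambda_j\lambda_k/(\lambda_j-\lambda_k)$ do not depend on $k$. Jensen's inequality therefore gives $\mathcal K(\alpha,I)/\mathcal K_0\ge(1-2\alpha/p)^2\ge(1-2/p)^2$. ∎
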